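# Separation Theorems for Discounted Risk-Sensitive Control with Hidden States

Claude

*Autonomous unpublished manuscript*

**Abstract**

The discounted risk-sensitive criteria of Porteus, Eagle, and Hansen and Sargent have stationary optimal policies when the state is observed. This paper treats partial observations, with the criterion evaluated on the hidden state process. For every finite Markov Decision Process (MDP), risk parameter $\gamma>0$ and discount factor $\beta\in(0,1)$, we obtain a dynamic programming equation on the simplex and a stationary optimal separated policy. The filter depends on the solution of this equation. A second, explicit filter loses at most $\gamma^{-1}\log|X|$, where $X$ is the state space. For fixed $\beta$, a loss of this order is unavoidable if the design ignores the costs of states that the observations have ruled out. Among Kreps–Porteus criteria, the underlying principle of optimality holds exactly when the aggregator is concave. In the nondegenerate linear-quadratic-Gaussian (LQG) case, if some affine policy has finite cost, then the optimal controller is linear and has the order of the plant. A machine replacement problem illustrates the results.

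**Key Words:** Risk-Sensitive Control, Minimax Control, Partial Observations, Information State, Recursive Utility

## 1 Introduction

Risk-sensitive control with an exponential criterion goes back to [HM72] and [Jac73]. Under partial observations it has an information state, obtained by weighting the conditional distribution with the costs already incurred. This was shown in [Whi81] for LQG systems and in [BJ97] for finite MDPs. More general utilities of the total cost are treated in [BR17].

Discounting inside the exponential makes the effective risk parameter decay with time, and optimal policies are then not stationary in general [CS87], [BPS26]. The recursive criteria of [Por75], [Eag75], [KP78] and [HS95] avoid this, and they remain in active use [BMT26]. Coraluppi and Marcus [CM99] placed them in one framework and connected them with minimax control. They present the framework for an observed state, and refer to the thesis [Cor97] for an extension to partial observations. We have not been able to consult that thesis.

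With a hidden state, one can run a risk recursion on the observed history or on an information state, as in [FHH99] and [FR18]. This paper instead applies the original recursion to the closed-loop system, hidden state included. The resulting criterion contains the classical risk-sensitive criterion, and has the risk-neutral and minimax criteria as limits. It is also the robust control problem with a discounted relative entropy penalty. Hansen and Sargent obtain a recursive solution of the hidden-state robust problem with an undiscounted penalty [HS05], and a discounted recursion for a different problem without commitment [HS07].

The obstacle is that the criterion is not a sum over observation histories. The best control after one history depends on what is done after other histories. Theorem 4 shows that this dependence cannot be ignored.

In this paper we show that a vector indexed by the states nevertheless carries all the information the controller needs. For finite MDPs and $\gamma>0$, we derive exact dynamic programming equations and, for $\beta<1$, a stationary optimal policy. No positivity or ergodicity assumption is made. We then identify the Kreps–Porteus criteria for which the method works, and apply it to LQG systems with nondegenerate noise. Finally, we prove the monotonicity of the replacement threshold that was observed numerically in [CM99].

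The method combines two known ideas. A recursive utility can be written as an optimum over auxiliary discount rates [Geo96], [DUW00]. An auxiliary decision that depends on a hidden state can be treated as a vector of prescriptions chosen by the observer [NMT13]. For a risk-averse controller, the auxiliary optimization has the same direction as the controller's, so the two can be interchanged.

## 2 Recursive Risk-Sensitive Control

Let the state, control and observation spaces $X$, $U$, $Y$ be finite. Under control $u$, the state moves from $i$ to $j$ with probability $P_{ij}(u)$, and $y$ is then observed with probability $Q_{jy}(u)$. Write $A_{ij}(u,y)=P_{ij}(u)Q_{jy}(u)$. The stage cost is $c(i,u)\ge0$.

A policy $\mu$ assigns a control to each finite sequence of observations. Its first control is $\mu(\emptyset)$, and its continuation after the observation $y$ is $\mu^y$.

Fix $\gamma>0$ and $0<\beta\le1$. The cost of $\mu$ from state $i$ is defined by

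$$h_\mu(i)=c(i,u)+\frac\beta\gamma\log\sum_{y,j}A_{ij}(u,y)\exp(\gamma h_{\mu^y}(j)),\qquad u=\mu(\emptyset).\tag{1}$$

For an initial distribution $\pi$, the objective is

$$J(\mu,\pi)=\frac1\gamma\log\sum_i\pi_i\exp(\gamma h_\mu(i)).\tag{2}$$

On a finite horizon, the recursion ends with a terminal cost $c_N$. On the infinite horizon we take $\beta<1$. The right side of (1) is then a contraction on bounded functions of $(\mu,i)$, so $h_\mu$ is well defined.

The stationary framework of [CM99] has a risk parameter $\gamma'$ and two factors $\beta',\beta''$. It corresponds to $\gamma=\gamma'\beta''$ and $\beta=\beta'\beta''$. Thus (1) covers both the Porteus and the Eagle formulation. For $\beta=1$, (2) is the classical exponential criterion.

With zero terminal cost, the Gibbs variational principle applied at each step gives

$$J(\mu,\pi)=\max_{\tilde P}\Big\{\tilde E\sum_k\beta^kc(x_k,u_k)-\frac1\gamma\sum_k\beta^kD_k(\tilde P)\Big\}.\tag{3}$$

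Here $D_k$ is the expected conditional relative entropy of step $k$ under the alternative law $\tilde P$, and step $0$ is the choice of $x_0$. The maximizing law tilts each step by the exponential of $\gamma$ times the cost-to-go.

Put $z_\mu=\exp(\gamma h_\mu)$. Then (1) says that $z_\mu$ is obtained from the vectors $z^y=z_{\mu^y}$ by

$$z(i)=e^{\gamma c(i,u)}\,t(i)^\beta,\qquad t=\sum_yA(u,y)z^y.\tag{4}$$

We must minimize $\pi\cdot z_\mu$. For $\beta<1$, the power in (4) couples the continuations $\mu^y$.

For a nonzero row vector $\sigma\in R_+^{|X|}$, let $\Delta(\sigma)$ be the set of probability vectors with the same support as $\sigma$. For $b\in\Delta(\sigma)$, define

$$F(\sigma,u,b,y)=\rho A(u,y),\qquad \rho_i=\big(\sigma_ie^{\gamma c(i,u)}\big)^{1/\beta}\,b_i^{\,1-1/\beta},\tag{5}$$

with $\rho_i=0$ when $\sigma_i=0$. The following identity removes the coupling.

**Lemma 1 (Decoupling).** Let the vectors $z^y$ be positive, and let $z$ be given by (4). Then

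$$\sigma\cdot z=\min_{b\in\Delta(\sigma)}\Big[\sum_yF(\sigma,u,b,y)\cdot z^y\Big]^\beta.\tag{6}$$

The minimum is attained at $b_i=\sigma_iz(i)/(\sigma\cdot z)$, and only there if $\beta<1$.

**Proof.** The expression in brackets equals $\rho\cdot t=\sum_ib_i(\sigma_iz(i)/b_i)^{1/\beta}$, summed over the support of $\sigma$. By Jensen's inequality this is at least $(\sigma\cdot z)^{1/\beta}$. Equality holds when $\sigma_iz(i)/b_i$ is constant, and for $\beta<1$ only then. □

For a function $S\geq 0$ on $R_+^{|X|}$ with $S(0)=0$, define

$$(TS)(\sigma)=\inf_{u\in U,\ b\in\Delta(\sigma)}\Big[\sum_yS\big(F(\sigma,u,b,y)\big)\Big]^\beta,\qquad (TS)(0)=0.\tag{7}$$

For a set $Z$ of positive vectors, let $BZ$ be the set of all vectors (4) with $u\in U$ and every $z^y\in Z$.

**Lemma 2 (Lower Envelopes).** If $Z$ is compact and $S(\sigma)=\min_{z\in Z}\sigma\cdot z$, then $(TS)(\sigma)=\min_{z\in BZ}\sigma\cdot z$, and the infimum in (7) is attained. The same holds with $u$ fixed on both sides.

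**Proof.** Minimize (6) over $u$ and the $z^y$. The joint minimum over $u$, $b$ and the $z^y$ is attained, by compactness and Lemma 1. For fixed $u$ and $b$, each $z^y$ can be chosen separately, which gives (7). □

Let $S_{k,N}(\sigma)$ be the minimum of $\sigma\cdot z_\mu$ over policies for the stages from $k$ to $N$.

**Theorem 1 (Finite Horizon Dynamic Programming).** For $\gamma>0$ and $0<\beta\le1$, the functions $S_{k,N}$ are concave and piecewise linear, and

$$S_{N,N}(\sigma)=\sigma\cdot\exp(\gamma c_N),\qquad S_{k,N}=TS_{k+1,N}.\tag{8}$$

The following separated policy is optimal. Start from $\sigma_0=\pi$. At time $k$, choose $(u_k,b_k)$ attaining $(TS_{k+1,N})(\sigma_k)$, apply $u_k$, and set

$$\sigma_{k+1}=F(\sigma_k,u_k,b_k,y_{k+1}).\tag{9}$$

**Proof.** The sets $Z_k$ of vectors $z_\mu$ are finite and satisfy $Z_k=BZ_{k+1}$. This gives concavity and piecewise linearity, and Lemma 2 gives (8).

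Suppose the stated policy attains $S_{k+1,N}(\sigma)$ from every $\sigma$ at time $k+1$. Evaluating the right side of (6) at $b_k$ shows that its cost from $\sigma_k$ at time $k$ is at most $(TS_{k+1,N})(\sigma_k)$. Optimality follows by backward induction. □

For $\beta=1$, the variable $b$ disappears and (8), (9) are the equations of [BJ97]. Lemma 2 also shows that the envelope of $BZ$ depends only on the envelope of $Z$. Hence the pruning of vectors used in [SS73] remains exact, although $B$ is nonlinear.

## 3 The Infinite Horizon

Let $\beta<1$ and $S(\sigma)=\inf_\mu\sigma\cdot z_\mu$. Write $|\sigma|=\sum_i\sigma_i$. Let $\mathcal S$ be the space of functions on $R_+^{|X|}$ that are homogeneous of degree one and lie between two positive multiples of $|\sigma|$. It is complete in the metric $\sup_{\sigma\ne0}|\log S_1(\sigma)-\log S_2(\sigma)|$.

**Theorem 2 (Stationary Separation).** Let $\gamma>0$ and $0<\beta<1$. The operator $T$ is a contraction of $\mathcal S$ with modulus $\beta$, and $S$ is its unique fixed point.

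Choose a minimizer $(u(\sigma),b(\sigma))$ of $(TS)(\sigma)$ that depends only on $\sigma/|\sigma|$. Then the stationary policy

$$u_k=u(\sigma_k),\qquad \sigma_{k+1}=F(\sigma_k,u_k,b(\sigma_k),y_{k+1}),\qquad\sigma_0=\pi,\tag{10}$$

is optimal for every $\pi$. The vector $\sigma_k$ may be normalized at each step.

**Proof.** Multiplying $\sigma$ by $\lambda>0$ multiplies $F$ by $\lambda^{1/\beta}$. Therefore $T$ preserves homogeneity, and the minimizers depend only on $\sigma/|\sigma|$.

The operator $T$ is monotone and satisfies $T(\lambda S_1)=\lambda^\beta TS_1$. By Lemma 2, it maps $|\sigma|$ to $\min_u\sum_i\sigma_ie^{\gamma c(i,u)}$. Hence it maps $\mathcal S$ into itself and is a contraction with modulus $\beta$.

If two policies agree for $n$ steps, their costs $h_\mu$ differ by at most $\beta^n\max c/(1-\beta)$. The set of policies is compact in the product topology, so $Z=\{z_\mu\}$ is compact. Since $BZ=Z$, Lemma 2 gives $TS=S$, with the infimum attained.

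Let $\mu_\sigma$ be the policy (10) started from $\sigma$, with arbitrary controls after impossible observations. Put $V(\sigma)=\sigma\cdot z_{\mu_\sigma}$ and $V(0)=0$. Then $V\in\mathcal S$ and $V\ge S$. By Lemma 1,

$$V(\sigma)\le\Big[\sum_yV\big(F(\sigma,u(\sigma),b(\sigma),y)\big)\Big]^\beta.\tag{11}$$

Thus $V\le\lambda S$ implies $V\le\lambda^\beta S$. Iterating gives $V=S$. □

The variable $b_k=b(\sigma_k)$ has a probabilistic meaning. Let $z_k$ and $t_k$ be the vectors (4) of the policy (10) at time $k$. Equality holds in (11), so Lemma 1 gives $b_k(i)\propto\sigma_k(i)z_k(i)$. Consequently

$$\sigma_{k+1}\ \propto\ \sigma_k\,\mathrm{diag}\big(e^{\gamma c(i,u_k)}t_k(i)^{\beta-1}\big)\,A(u_k,y_{k+1}),\tag{12}$$

$$b_{k+1}(j)\ \propto\ \sum_ib_k(i)\,\frac{A_{ij}(u_k,y_{k+1})\,z_{k+1}(j)}{t_k(i)}.$$

The second relation is Bayes' rule for the maximizing law in (3). So $b_k$ is the posterior distribution of the state under the worst-case model.

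As $\gamma\to0$, the diagonal matrix in (12) tends to the identity, and (12) becomes the ordinary Bayes filter.

For large $\gamma$, let $\bar h_\mu(i)$ be the worst-case discounted cost of $\mu$ from $i$. The minimax value function of [CM99] is $W(s)=\min_\mu\max_i[s_i+\bar h_\mu(i)]$. It satisfies

$$W(s)=\min_u\max_y\beta W\big(f(s,u,y)/\beta\big),\qquad f(s,u,y)_j=\max_{i:\,A_{ij}(u,y)>0}[s_i+c(i,u)].\tag{13}$$

Let $p$ be the smallest positive entry of the matrices $A(u,y)$. The last term of (1) is at most $\beta$ times the largest reachable cost-to-go, and falls short of this by at most $(\beta/\gamma)\log(1/p)$. Summing over time gives

$$-\frac{\beta\log(1/p)}{\gamma(1-\beta)}\ \le\ \frac1\gamma\log S(e^{\gamma s})-W(s)\ \le\ \frac{\log|X|}\gamma.$$

The filter (10) requires the function $b(\cdot)$. Omitting the factor involving $b$ from (5) gives an explicit filter:

$$\tilde F(\sigma,u,y)_j=\sum_i\big(\sigma_ie^{\gamma c(i,u)}\big)^{1/\beta}A_{ij}(u,y).\tag{14}$$

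In the coordinates $\sigma=e^{\gamma s}$, it tends to the update $f/\beta$ in (13) as $\gamma\to\infty$. Define

$$(\tilde TS_1)(\sigma)=\min_u\Big[\sum_yS_1(\tilde F(\sigma,u,y))\Big]^\beta.$$

**Theorem 3 (An Explicit Filter).** Let $\gamma>0$ and $0<\beta<1$. The operator $\tilde T$ has a unique fixed point $\tilde S\in\mathcal S$. Let $\tilde\mu$ be the stationary policy that runs the filter (14) from $\pi$ and applies the first control, in a fixed order, that attains $\tilde T\tilde S$. Then

$$J(\tilde\mu,\pi)\le\min_\mu J(\mu,\pi)+\frac{\log|X|}{\gamma}.$$

**Proof.** Let $d=|X|$. For nonnegative numbers $a_1,\dots,a_d$,

$$\Big(\sum_ia_i^{1/\beta}\Big)^\beta\le\sum_ia_i\le d^{1-\beta}\Big(\sum_ia_i^{1/\beta}\Big)^\beta.\tag{15}$$

It follows, as in Theorem 2, that $\tilde T$ is a contraction of $\mathcal S$.

Take $a_i=\sigma_iz(i)$, with $z$ given by (4). Then $\sum_ia_i^{1/\beta}=\sum_y\tilde F(\sigma,u,y)\cdot z^y$. The left inequality in (15) gives $S\ge\tilde TS$. Iterating gives $S\ge\tilde S$.

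Let $\tilde V(\sigma)=\sigma\cdot z_{\tilde\mu}$ for the policy started from $\sigma$. By the right inequality in (15), $\tilde V\le\lambda\tilde S$ implies $\tilde V\le d^{1-\beta}\lambda^\beta\tilde S$. Iterating gives $\tilde V\le d\tilde S\le dS$. □

The bound does not depend on $\beta$, on the costs or on the probabilities, whereas the costs themselves can be of order $1/(1-\beta)$.

We next show that some loss is necessary for filters of the usual kind. A *design* assigns to each model a rule for choosing a control after each history $(u_0,y_1,\dots,u_{k-1},y_k)$. Call the design *local* if this control is unaffected by changing costs in states that lie on no trajectory beginning with that history.

With a fixed rule for ties, the designs based on the Bayes filter, the filter of [BJ97], the minimax filter and (14) are all local.

**Theorem 4 (The Cost of Locality).** Fix $\gamma>0$ and $0<\beta<1$. For every local design there are models, with $|X|$ arbitrarily large, on which its cost exceeds the optimum by at least $(1-\beta)\log|X|/(4\gamma)$.

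**Proof.** We construct $d$ models that differ only in their costs. The initial state $i$ is uniform on $\{1,\dots,d\}$. Let $Y$ be the set of two-element subsets of $\{1,\dots,d\}$. Whatever the first control, a uniform $y\in Y$ is observed and the state becomes $(i,y)$. There are two controls, which now select the smaller or the larger element of $y$. The system then enters an absorbing state. Thus $|X|\le d^3$.

In model $a\in\{1,\dots,d\}$, the cost at $(i,y)$ is $K$ if $a\in y$ and the selected element is $i$. All other costs are zero.

The design uses the same first control on a set $D$ of at least $d/2$ models. If $y=\{a,j\}\subset D$, then the costs in all states compatible with $y$ agree in models $a$ and $j$. By locality, the design makes the same selection from $y$ in both.

Each pair in $D$ has one element that is not selected. Hence some $a\in D$ is not selected in at least $(d-2)/4$ pairs $\{a,j\}$. In model $a$, each such $j$ has $t(j)\ge e^{\gamma K}/|Y|$. The design therefore has

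$$\pi\cdot z\ge\frac{d-2}{4d}\Big(\frac{e^{\gamma K}}{|Y|}\Big)^\beta.$$

The policy that selects $a$ whenever possible has $t(j)=1$ for $j\ne a$, and so

$$\pi\cdot z\le1+\frac1d\Big(1+\frac{(d-1)e^{\gamma K}}{|Y|}\Big)^\beta.$$

As $K\to\infty$, the ratio of these bounds tends to $(d-2)/(4(d-1)^\beta)$. For large $d$, its logarithm exceeds $\frac34(1-\beta)\log d$, which is at least $\frac14(1-\beta)\log|X|$. □

## 4 General Recursive Criteria

We now determine which property of (4) is responsible for these results. Let $I$ be an open interval and $\mathcal C$ a set of stage costs. An *aggregator* is a map $\phi$ from $\mathcal C\times I$ onto $I$ that is continuous and strictly increasing in its second argument. Following [KP78], replace (4) by

$$z_\mu(i)=\phi\big(c(i,u),t(i)\big),\qquad t=\sum_yA(u,y)z_{\mu^y}.\tag{16}$$

Terminal values lie in $I$, and the objective is again $\pi\cdot z_\mu$. With this sign convention, concavity of $\phi(c,\cdot)$ is the condition of [KP78] for preferring early resolution of uncertainty.

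When $\phi(c,\cdot)$ is concave, let $\phi'$ be its right derivative, which is positive. For $r\in I^X$, put

$$\ell(\sigma,u,r)=\sum_i\sigma_i\big[\phi(c(i,u),r_i)-\phi'(c(i,u),r_i)\,r_i\big],$$

$$G(\sigma,u,r,y)=\sigma\,\mathrm{diag}\big(\phi'(c(i,u),r_i)\big)A(u,y).$$

**Theorem 5 (Characterization).** For an aggregator $\phi$, the following are equivalent.

(a) The function $\phi(c,\cdot)$ is concave for every $c\in\mathcal C$.

(b) In every finite model with a finite horizon, and for every $\pi$, some optimal policy has the following property. After each possible history, its continuation is optimal for the remaining horizon under some distribution on the states compatible with that history.

(c) In every such model, adding an independent finite-valued random signal to the observations leaves the optimal cost unchanged.

Under these conditions,

$$S_{k,N}(\sigma)=\min_{u,r}\Big\{\ell(\sigma,u,r)+\sum_yS_{k+1,N}\big(G(\sigma,u,r,y)\big)\Big\},\tag{17}$$

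and the separated policy that uses these minimizers and the filter $G$ is optimal.

**Proof.** Assume (a). A concave function is the minimum of its tangents, so

$$\sigma\cdot z_\mu=\min_r\Big\{\ell(\sigma,u,r)+\sum_yG(\sigma,u,r,y)\cdot z_{\mu^y}\Big\},\tag{18}$$

with the minimum attained at $r=t$. Minimizing over $\mu$ gives (17). Backward induction, as in Theorem 1, shows that the separated policy is optimal.

Its continuation at time $k$ is optimal for $\sigma_k$. Since $\phi'>0$, the support of $\sigma_k$ is the set of compatible states. This proves (b).

An independent signal splits each vector $G$ into multiples whose coefficients sum to one. By homogeneity, (17) is unchanged. This proves (c).

Now suppose that (a) fails. By continuity there are $c$ and $t_-<t_+$, with midpoint $m$, and a small $\epsilon>0$ such that

$$\phi(c,m+\epsilon)<\tfrac12\phi(c,t_-)+\tfrac12\phi(c,t_+).$$

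Consider a model with horizon two, two equally likely hidden types, and no informative observations. At time $0$ the cost is $c$, the control has no effect, and the type is preserved. At time $1$ there are three controls. Their $z$-vectors over the two types are

$$(t_-,t_+),\qquad(t_+,t_-),\qquad(m+\epsilon,m+\epsilon).$$

Since $\phi$ is onto, these can be realized by suitable costs and terminal states.

Every optimal policy uses the third control. But under any distribution on the types, one of the first two has value at most $m$. So (b) fails. Choosing between the first two by a fair coin gives $\phi(c,m)<\phi(c,m+\epsilon)$, so (c) fails as well. □

**Theorem 6 (Stationary Policies).** Let $\phi(c,\cdot)$ be concave, and consider a finite model on the infinite horizon. Suppose that a compact interval $K\subset I\cap(0,\infty)$ and a number $\beta<1$ satisfy

$$\phi(c,K)\subset K,\qquad t\,\phi'(c,t)\le\beta\,\phi(c,t)\quad(t\in K)$$

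for all costs $c$ of the model. Then (16) has a unique solution with values in $K$. Some stationary separated policy, with filter $G$ and with $(u,r)$ depending only on $\sigma/|\sigma|$, is optimal for every $\pi$.

**Proof.** The right side of (16) is a $\beta$-contraction in logarithmic coordinates. So $z_\mu$ is well defined and continuous in $\mu$, and optimal policies exist.

For each normalized $\sigma$, choose an optimal policy $\nu$. Let $u$ be its first control and $r$ its vector $t$. By (18), each $\nu^y$ is optimal for $G_y=G(\sigma,u,r,y)$, since otherwise $\nu$ could be improved. Hence

$$S(\sigma)=\ell+\sum_yS(G_y),\qquad\sum_yS(G_y)=\sum_i\sigma_i\phi'(c(i,u),r_i)\,r_i\le\beta S(\sigma).$$

Let $V(\sigma)$ be the cost of the stationary policy generated by these choices. By (18), $V(\sigma)\le\ell+\sum_yV(G_y)$. Therefore $V-S\le\lambda S$ implies $V-S\le\beta\lambda S$. The first inequality holds for some finite $\lambda$, so $V=S$. □

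Two examples show the scope of these theorems.

The criterion (1) with $\gamma<0$ and $\beta<1$ has $z=-e^{\gamma h}$ and $\phi(c,t)=-e^{\gamma c}(-t)^\beta$. This is strictly convex. The principle of optimality (b) thus holds for risk-averse controllers and fails for risk-seeking ones.

For the utility of [EZ89], with consumption $c>0$, risk aversion $\alpha>1$ and elasticity $\psi\ne1$, we have

$$\phi(c,t)=\big[(1-\delta)c^{1-1/\psi}+\delta t^{1/\vartheta}\big]^\vartheta,\qquad\vartheta=\frac{1-\alpha}{1-1/\psi},\quad 0<\delta<1.$$

This is concave exactly when $\alpha\ge1/\psi$. Theorem 6 then applies, with $K$ the interval spanned by the numbers $c^{1-\alpha}$.

## 5 The LQG Problem

We next consider the problem of [HS95] with noisy observations:

$$x_{k+1}=\mathsf Ax_k+\mathsf Bu_k+w_{k+1},\qquad y_{k+1}=\mathsf Cx_{k+1}+v_{k+1},\qquad c(x,u)=x^T\mathsf Qx+u^T\mathsf Ru.$$

Here $\mathsf Q\ge0$, $\mathsf R>0$ and $x_0\sim\mathcal N(m,\Sigma)$. The noises are centered, Gaussian, identically distributed over time, and independent of each other and of $x_0$. All covariances are positive definite.

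Let $\gamma>0$ and $0<\beta<1$. Policies are Borel, and the sums in (1), (2) become integrals. The infinite horizon cost $J$ is the increasing limit of the costs $J_N$ with horizon $N$ and zero terminal cost.

Let $\mathcal D$ be the set of $\Sigma>0$ for which some affine policy has finite cost for some $m$.

**Theorem 7 (LQG Separation).** There are a map $\Phi:\mathcal D\to\mathcal D$ and matrix functions $K,L,M$ on $\mathcal D$ with the following property. For every $\Sigma_0\in\mathcal D$ and every $m_0$, the controller

$$u_k=K(\Sigma_k)m_k,\qquad m_{k+1}=L(\Sigma_k)m_k+M(\Sigma_k)y_{k+1},\qquad\Sigma_{k+1}=\Phi(\Sigma_k)\tag{19}$$

is optimal from $\mathcal N(m_0,\Sigma_0)$ among all Borel policies. It is the only optimal policy up to null sets.

The first three steps of the proof adapt the convexity argument of [Rad62] and [KSM82]; see also [TIKK23]. The reduction to a controller of the order of the plant is the fourth step.

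**Proof.** *Step 1: Coordinates.* Let $\omega$ collect $x_0-m$ and the noises. Let $\eta_k$ be the observation produced by $\omega$ when $m$ and all controls are zero. Since $y_k-\eta_k$ is linear in $m$ and the earlier controls, Borel policies in $y$ correspond to Borel policies in $\eta$, and affine ones to affine ones. We call the coefficients of $\eta$ the gains, and the constant terms the offsets.

The states are linear in $(m,\omega,u)$, and the recursion (1) is convex and increasing in the stage costs. Hence $J_N$ and $J$ are jointly convex in $m$ and the control process. Jensen's inequality gives

$$J_N\ge E\sum_{k<N}\beta^ku_k^T\mathsf Ru_k.\tag{20}$$

We regard $\tilde P$ in (3) as a law of $\omega$, so that its penalty does not involve the policy.

For an affine policy, all the integrals defining $J_N$ are Gaussian. Their finiteness is an open condition on the gains alone. Where it holds, $J_N$ is smooth, and for fixed gains it is a constant plus a quadratic form in $m$ and the offsets. The maximizing law $\tilde P$ is Gaussian, with a covariance that depends only on the gains.

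Fix $\Sigma\in\mathcal D$. Reversing the signs of $m$ and the offsets does not change the cost. By convexity, some linear policy $\mu^0$ therefore has finite cost for $m=0$. Its function $h_{\mu^0}$ is an increasing limit of nonnegative quadratic forms plus constants, and is finite almost everywhere. So it has the same form, and $\mu^0$ has finite cost for every $m$.

*Step 2: The finite horizon.* Take $m=0$ and zero offsets. As a function of the gains, $J_N$ is lower semicontinuous by Fatou's lemma and coercive by (20). Choose minimizing gains. For general $m$, keep these gains and choose minimizing offsets. They are linear in $m$, since by (20) the quadratic form is positive definite in the offsets.

Let $\tilde P$ be the maximizing law for this policy. Let $g_k$ be the derivative of $\sum_{j<N}\beta^jc(x_j,u_j)$ with respect to $u_k$, with the other controls held fixed. It is affine in $\omega$.

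For this fixed $\tilde P$, the expression in (3) is a lower bound on $J_N$ for all policies, with equality at the chosen one. Stationarity in the gains at $m=0$ thus shows that $g_k$ is uncorrelated with $\eta_1,\dots,\eta_k$ under $\tilde P$. These covariances do not depend on $m$ or on the offsets. Stationarity in the offsets gives $\tilde Eg_k=0$. Since $\tilde P$ is Gaussian,

$$\tilde E[g_k\mid\eta_1,\dots,\eta_k]=0.$$

By (3), any policy with finite $J_N$ has square integrable controls under $\tilde P$. Convexity of the quadratic cost now shows that its expected cost under $\tilde P$ is at least that of the chosen policy. By (3) again, the chosen policy minimizes $J_N$ among all policies.

*Step 3: The infinite horizon.* The optimal finite horizon costs are at most $J(\mu^0)$. Apply (20) with $m=0$ and with $m$ a basis vector. For each $k$, this bounds the coefficients of $u_k$ in $(m,\eta)$ uniformly in $N$.

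A diagonal subsequence converges to a policy $\mu_{m,\Sigma}$ that is linear in $(m,y)$. For each $n$, lower semicontinuity and monotonicity in the horizon give $J_n(\mu_{m,\Sigma})\le\inf_\mu J(\mu)$. So this policy is optimal.

Suppose that two optimal control processes differ at time $k$ with positive probability. The stage costs of their average are at most the averages of their stage costs. Because $\mathsf R>0$, the inequality at time $k$ is strict with positive probability. Each step of (1) is strictly increasing on finite values, so the average has a strictly smaller cost. This contradiction proves uniqueness.

*Step 4: Separation.* Write $\mu=\mu_{m,\Sigma}$, and let $u=K(\Sigma)m$ be its first control. Let $\sigma$ be the density of $\mathcal N(m,\Sigma)$, and define $t(x)$ as in (4). We write $\sigma\cdot z$ for $\int\sigma z$.

As in Step 1, $h_\mu(x)$ is a quadratic form in $(x,m)$ plus a constant, and hence so is $\log t(x)$. Put

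$$\rho(x)=\sigma(x)e^{\gamma c(x,u)}t(x)^{\beta-1}.$$

Since $t\ge1$, we have $\rho\le\sigma z_\mu$, which is integrable. So $\rho$ is a multiple of a Gaussian density. Its covariance depends only on $\Sigma$, and its mean is linear in $m$.

Let $p(x',y\mid x,u)$ be the transition density, and set $\sigma_y(x')=\int\rho(x)p(x',y\mid x,u)\,dx$. By the Kalman formulas, $\sigma_y$ is a multiple of the density of

$$\mathcal N\big(L(\Sigma)m+M(\Sigma)y,\ \Phi(\Sigma)\big)$$

for suitable $L,M,\Phi$. Moreover $\int\sigma_y\cdot z_{\mu^y}\,dy=\sigma\cdot z_\mu<\infty$. Since $\mu^y$ is affine, $\Phi(\Sigma)\in\mathcal D$.

Let $\nu$ apply $u$ and then follow the optimal policy of Step 3 for this new Gaussian law. The tangent inequality for the function $t^\beta$ gives

$$\sigma\cdot z_\nu-\sigma\cdot z_\mu\le\beta\int\big(\sigma_y\cdot z_{\nu^y}-\sigma_y\cdot z_{\mu^y}\big)\,dy\le0.$$

By uniqueness $\nu=\mu$ almost surely. Both are affine, so they coincide. Iterating gives (19). □

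As in the Kalman filter, the gains in (19) vary only through a deterministic covariance with a time-invariant update. We do not obtain a closed form for $\Phi$, and we do not prove that $\Sigma_k$ converges.

## 6 Machine Replacement Example

We return to the example of [CM99]. State $0$ is working and state $1$ is broken. Control $0$ keeps the machine, at cost $0$ if it works and $C>0$ if it is broken. Under this control, a working machine breaks with probability $\theta\in(0,1)$ and a broken one stays broken. Control $1$ repairs the machine at cost $R>0$. The observation equals the state with probability $q\in[\frac12,1]$.

For $q=1$, the computations in [CM99] suggested that the largest cost at which repair is worthwhile decreases with $\gamma$. We prove this for every $q\in[\frac12,1]$.

Let $H=C/(1-\beta)$, and let $h^\gamma$ be the solution of

$$h=\frac\beta\gamma\log\big[(1-\theta)e^{\gamma h}+\theta e^{\gamma H}\big].\tag{21}$$

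The policy that never repairs has cost vector $(h^\gamma,H)$, and $0<h^\gamma<H$. Put $R^*(\gamma)=H-\beta h^\gamma$.

**Theorem 8 (Replacement Threshold).** Let $\gamma>0$ and $0<\beta<1$.

(a) For every $q\in[\frac12,1]$ and every $\pi$, never repairing is optimal if and only if $R\ge R^*(\gamma)$.

(b) The function $R^*$ is strictly decreasing, with

$$\lim_{\gamma\to0}\frac{R^*(\gamma)}C=\frac{1-\beta(1-\theta+\beta\theta)}{[1-\beta(1-\theta)](1-\beta)},\qquad\lim_{\gamma\to\infty}\frac{R^*(\gamma)}C=1+\beta.$$

(c) If $R<R^*(\gamma)$, there is a number $\tau$ such that the policy (10) can be chosen to repair exactly when $\sigma_k(1)/|\sigma_k|\ge\tau$.

**Proof.** (a) If $R\ge R^*$, the vector $(h^\gamma,H)$ solves the fully observed optimality equation. By monotonicity and contraction, it is a lower bound for every $h_\mu$. Never repairing attains it.

Suppose $R<R^*$. Let $z=(e^{\gamma h^\gamma},e^{\gamma H})$ and $t=P(0)z$. Repairing now and never again has the vector $z^r=e^{\gamma(R+\beta h^\gamma)}(1,1)$, and $z^r(1)<z(1)$.

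Put $\kappa_i=\beta z(i)/t(i)$, so that $\kappa_0<\kappa_1=\beta$. Define $\sigma_0=\pi$ and $\sigma_{k+1}=\sigma_k\,\mathrm{diag}(\kappa)A(0,1)$. Either $\sigma_k(0)$ becomes zero, or the ratio $\sigma_k(1)/\sigma_k(0)$ increases by at least $\theta$ at each step. Hence $\sigma_k\cdot(z^r-z)<0$ for some $k$.

Let $\mu$ repair once, at time $k$, if the first $k$ observations all equal $1$, and never otherwise. Applying the tangent inequality $k$ times gives

$$\pi\cdot z_\mu-\pi\cdot z\le\sigma_k\cdot(z^r-z)<0.$$

(b) The right side of (21) is an increasing $\beta$-contraction in $h$. For $h<H$, it is strictly increasing in $\gamma$. Thus $h^\gamma$ is strictly increasing. On $[0,H]$, the right side converges uniformly to $\beta[(1-\theta)h+\theta H]$ as $\gamma\to0$, and to $\beta H$ as $\gamma\to\infty$. Solving for the two fixed points gives the limits.

(c) On the simplex, the optimal value with first control $1$ is constant. By Lemma 2, the optimal value with first control $0$ is concave and continuous. So repair is optimal on a closed interval.

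This interval contains $\sigma=(0,1)$. Otherwise $S(\sigma)=e^{\gamma C}S(\sigma)^\beta$ at that point, which gives $S(\sigma)=e^{\gamma H}>z^r(1)$, a contradiction. □

The two limits in (b) are the risk-neutral and minimax thresholds computed in [CM99].

## 7 Conclusions

For finite MDPs and a risk-averse controller, discounting, stationarity and a finite-dimensional sufficient statistic are compatible under partial observations. Exact optimality requires a filter that depends on the optimal continuation, while an explicit filter comes within $\gamma^{-1}\log|X|$ of the optimum. Within the Kreps–Porteus class, the underlying principle of optimality is equivalent to a preference for early resolution of uncertainty. In the LQG setting of Theorem 7, the same argument gives an optimal linear controller of the order of the plant. The long-run behavior of its covariance recursion remains open.
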